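# Optimal Dwell-Time Bounds and ISS Lyapunov Functions for Cascade Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input-to-state stability (ISS) is studied for serial cascades of switched systems with finitely many modes and with state resets. Each block has ISS Lyapunov functions in implication form, whose decay rates, jump gains and coupling gains may be nonlinear and mode-dependent. From these data we define three bounds $\zeta_0\le\zeta_1\le\zeta_\infty$ on the average dwell-time. Above $\zeta_0$, which does not involve the coupling, we construct an ISS Lyapunov function for every chatter bound. Above $\zeta_1$, the undisturbed cascade is uniformly asymptotically stable even if switches are counted only from the initial time. Above $\zeta_\infty$, the Lyapunov function can be taken in the product form used by Zhang and Tanwani. None of the bounds can be lowered over the class of systems sharing the data; for $\zeta_1$ and $\zeta_\infty$, this is proved when the jump gains allow a non-contracting round trip from each mode. Closed formulas are obtained for linear data and, under a limit condition, for two blocks with mode-independent data and expanding jump gains. A polynomial cascade is exhibited which is covered by the first bound but has no Lyapunov function of product form for any average dwell-time.

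*Keywords:* Switched systems, input-to-state stability, cascade connection, multiple Lyapunov functions, average dwell-time

## 1. Introduction

Switching among stable systems can produce instability, and a standard remedy is to limit how often the switches occur; see Liberzon (2003) and Goebel et al. (2012). Hespanha and Morse (1999) expressed this limit through an average dwell-time $\tau_a$ and a chatter bound $N_0$. Vu et al. (2007) carried their approach over to the input-to-state stability (ISS) of Sontag (1989).

This article concerns cascades of switched systems. For two blocks, Zhang and Tanwani (2019) merge the Lyapunov functions of the blocks into one function $V_p$ for each mode $p$. If $V_p$ has an at most linear decay rate $\psi$ and a jump gain $\chi$, their Theorem 1 provides an ISS Lyapunov function whenever, for some $\varepsilon>0$,
$$\tau_a>\zeta^*:=\sup_{s\ge0}\int_s^{(1+\varepsilon)\chi(s)}\frac{dr}{\psi(r)}.\tag{1}$$
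This function has the *product form* $e^{c\tau}U_p(x)$, where $\tau$ is a timer. Both $\psi$ and $\chi$ depend on the coupling between the blocks. We ask how far (1) can be lowered, and whether the coupling has to enter at all.

Integral conditions like (1) appear for impulsive systems in Dashkovskiy and Mironchenko (2013) and Mancilla-Aguilar and Haimovich (2020). Liu et al. (2022) extend (1) to integral ISS and unstable modes, and Ahmed et al. (2024) allow mode-dependent rates and dwell-times. These dwell-time conditions are sufficient ones, stated for one Lyapunov function per mode. For systems without inputs and resets, Della Rossa and Tanwani (2025) characterize the existence of such functions by an estimate valid for all switching signals. For interconnections, Liberzon et al. (2014) and Mironchenko et al. (2018) attach timers to the Lyapunov functions of the subsystems, at the price of larger gains. To our knowledge, the exact effect of the coupling gain on the dwell-time bounds of a nonlinear cascade has not been determined.

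In the first part of the article, we associate three numbers with the Lyapunov data of a cascade of any length. One construction then yields ISS above the first, stability under a one-sided bound on the number of switches above the second, and the product form above the third. The bound (1) follows as a special case. That the coupling is harmless for a fixed chatter bound is to be expected from the classical cascade principle (Sontag, 1989; Sontag and Teel, 1995). Our main point is that the principle fails for the other two properties, and we determine by how much.

In the second part, we prove that the three bounds are optimal for the given data, the last two under a mild condition on the jump gains. For two blocks with mode-independent data, and under the hypotheses of Theorem 3, they are
$$\zeta_0=\max_{i=1,2}\,\sup_{s>0}\int_s^{\chi_i(s)}\frac{dr}{\alpha_i(r)},\qquad \zeta_1=\max\{\zeta_0,\theta_-\},\qquad \zeta_\infty=\max\{\zeta_0,\theta_-,\theta_+\}.$$
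Here $\alpha_i$ and $\chi_i$ are the decay rate and jump gain of block $i$. The explicit numbers $\theta_-$ and $\theta_+$ measure the coupling near zero and near infinity.

Section 2 fixes the setting. Section 3 constructs the Lyapunov functions and treats the linear case. Section 4 proves optimality and the formulas above. Section 5 contains the example, and Section 6 concludes.

## 2. Preliminaries

We use the classes $\mathcal K_\infty$ and $\mathcal{KL}$, and solutions on hybrid time domains, as in Goebel et al. (2012) and Cai and Teel (2009). Thus $x(t,j)$ is the state at time $t$ after $j$ switches, and $\|d\|_{(t,j)}$ is the supremum norm of the input up to $(t,j)$.

### 2.1. System Class

Let $\mathcal P$ be a finite set of at least two modes. The state $x=(x_1,\dots,x_m)$, with $x_i\in\mathbb R^{n_i}$, obeys
$$\dot x_i=f_{i,p}(x_i,x_{i-1},d),\qquad x_i^+=g_{i,pq}(x_i,x_{i-1},d),\tag{2}$$
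in mode $p$ and at a switch from $p$ to $q\ne p$, respectively. The maps are continuous. Here and below, terms containing $x_{i-1}$ are absent for $i=1$.

A solution has average dwell-time $\tau_a>0$ and chatter bound $N_0\ge1$ if
$$j-k\le N_0+(t-s)/\tau_a\tag{3}$$
whenever $(s,k)$ precedes $(t,j)$ in its domain. These are the solutions compatible with the timer
$$\dot\tau\in[0,1/\tau_a],\qquad \tau^+=\tau-1,\qquad \tau\in I,\tag{4}$$
with $I=[0,N_0]$ (Goebel et al., 2012). We also consider the weaker, one-sided constraint
$$j\le N_0+t/\tau_a,\tag{5}$$
which permits arbitrarily long bursts of switches. Constraints of this kind appear in Kundu and Chatterjee (2017) and Della Rossa and Tanwani (2025). Under (5), the function $\tau=N_0+t/\tau_a-j$ solves (4) with $I=[0,\infty)$.

### 2.2. Stability Notions

**Definition 1.** A continuous function $W(x,p,\tau)$, of class $C^1$ where $x\neq0$, is an *ISS Lyapunov function* for (2), (4) with $I=[0,N_0]$ if there are $\underline\alpha,\overline\alpha,\hat\rho\in\mathcal K_\infty$, $a>0$ and $\lambda\in(0,1)$ such that $\underline\alpha(|x|)\le W\le\overline\alpha(|x|)$ and
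$$x\ne0,\ W\ge\hat\rho(|d|)\ \Rightarrow\ \dot W\le-aW,\qquad\quad W^+\le\lambda\max\{W,\hat\rho(|d|)\},\tag{6}$$
along flows and at jumps, respectively. It has *product form* if $W=e^{c\tau}U_p(x)$ with $c>0$.

Along solutions, (6) gives
$$W(t,j)\le\max\{e^{-at}\lambda^jW(0,0),\ \hat\rho(\|d\|_{(t,j)})\}.$$
Hence (2) is ISS, uniformly over (3).

*Remark 1.* Differentiability at $x=0$ can be added as in Lin et al. (1996). Take a convex $C^1$ function $\phi\in\mathcal K_\infty$ with $\phi'(s)\max\{|\nabla W|:W=s\}\to0$ as $s\to0$. Then $\phi\circ W$ is $C^1$ everywhere, and by convexity it satisfies (6) with gain $\phi\circ\hat\rho$. This step need not preserve the product form.

**Problem 1.** Given Lyapunov functions for the blocks, find the least bound on $\tau_a$ which guarantees each of the following.

- **(P$_0$)** For every $N_0$ there is an ISS Lyapunov function.
- **(P$_1$)** For every $N_0$ there is $\beta\in\mathcal{KL}$ such that $|x(t,j)|\le\beta(|x(0,0)|,t)$ for all solutions with $d=0$ which satisfy (5).
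- **(P$_\infty$)** One function of product form is an ISS Lyapunov function for every $N_0$.

## 3. Stability of the Cascade

We first rescale the Lyapunov functions of the blocks, and then combine them with the timer in Theorem 1.

### 3.1. Lyapunov Functions of the Blocks

Let $V_{i,p}:\mathbb R^{n_i}\to\mathbb R_{\ge0}$ be continuous, positive definite, radially unbounded, and $C^1$ away from the origin. The *data* are continuous positive definite functions $\alpha_{i,p}$ and functions $\chi_{i,pq},\gamma_{i,p},\rho\in\mathcal K_\infty$. With
$$w_{i,p}:=\max\{\gamma_{i,p}(V_{i-1,p}(x_{i-1})),\ \rho(|d|)\},$$
we assume the following for all $i$, $p\ne q$, $x$ and $d$.

**(L1)** If $x_i\ne0$ and $V_{i,p}(x_i)\ge w_{i,p}$, then $\langle\nabla V_{i,p},f_{i,p}\rangle\le-\alpha_{i,p}(V_{i,p}(x_i))$.

**(L2)** $V_{i,q}(g_{i,pq})\le\chi_{i,pq}(\max\{V_{i,p}(x_i),w_{i,p}\})$.

No growth condition relates these functions. We put $F_{i,p}(s):=\int_1^s dr/\alpha_{i,p}(r)$. We also fix $\Lambda\in\mathcal K_\infty$ which dominates $2s$ and all $\chi_{i,pq}$ and $\gamma_{i,p}$.

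The bounds are defined by following a single Lyapunov level through the cascade. A *position* $(i,p,s)$ consists of a block, a mode and a *level* $s>0$. A *path* is a finite, possibly empty, sequence of moves of three kinds:

- a *flow* $(i,p,s)\to(i,p,s')$, with $0<s'\le s$, of duration $F_{i,p}(s)-F_{i,p}(s')$;
- a *switch* $(i,p,s)\to(i,q,\chi_{i,pq}(s))$, with $q\neq p$;
- a *transfer* $(i,p,s)\to(i+1,p,\gamma_{i+1,p}(s))$.

The intermediate positions of a flow count as points of the path. We write $T$ for the total duration of the flows and $N$ for the number of switches. For $R\ge1$, an *$R$-path* starts at a level at most $R$ and ends at a level at least $1/R$.

For $b\in\{0,1,\infty\}$, a path is *$b$-admissible* if all its transfers start from levels at most $b$. Thus $b=0$ forbids transfers, and $b=\infty$ allows all of them. Define
$$\zeta_b:=\inf\big\{\zeta>0:\ \text{for each }R,\ \ T-\zeta N\text{ is bounded above on the $b$-admissible $R$-paths}\big\},\tag{7}$$
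with $\inf\emptyset=\infty$. Then $\zeta_0\le\zeta_1\le\zeta_\infty$, and $\zeta_0$ does not involve the gains $\gamma_{i,p}$.

When the data do not depend on the modes, we drop $p,q$ and set $D_i(s):=\int_s^{\chi_i(s)}dr/\alpha_i(r)$. Consider a path within block $i$ from level $r$ to level $r'$, whose switches start from levels $s_1,\dots,s_N$. Its duration is
$$T=F_i(r)-F_i(r')+\textstyle\sum_{\nu=1}^N D_i(s_\nu).\tag{8}$$
If $D_i(s)\ge0$, one can repeatedly switch from level $s$ and flow back to it. Together with (8), this gives
$$\zeta_0=\max\{0,\ \textstyle\max_i\sup_{s>0}D_i(s)\}\qquad\text{for mode-independent data.}\tag{9}$$

We return to general data.

**Proposition 1.** *Let $b\in\{0,1,\infty\}$ and $\zeta>\zeta_b$. There are increasing $C^1$ bijections $u_{i,p}:(0,\infty)\to\mathbb R$ such that*
$$u_{i,p}'(s)\,\alpha_{i,p}(s)\ge1\qquad(s>0),\tag{10a}$$
$$u_{i,q}(\chi_{i,pq}(s))\le u_{i,p}(s)+\zeta\qquad(s>0),\tag{10b}$$
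$$u_{i+1,p}(\gamma_{i+1,p}(s))\le u_{i,p}(s)-1\qquad(0<s\le b).\tag{10c}$$

*Proof.* We take a supremum over paths, as for the available storage of Willems (1972). A terminal reward makes it finite and onto $\mathbb R$. All paths in this proof are $b$-admissible.

*Step 1 – The value function.* Choose $\delta>0$ with $\zeta-4\delta>\zeta_b$. By (7), there is a continuous nondecreasing $C:(0,\infty)\to[0,\infty)$ such that every path from level $s$ to level $r$ satisfies
$$T-(\zeta-4\delta)N\le C(s)+C(1/r).$$
Let $\ell:(0,\infty)\to\mathbb R$ be a continuous increasing bijection with $\ell(\Lambda(s))=\ell(s)+1$. It is obtained by mapping $[1,\Lambda(1)]$ affinely onto $[0,1]$ and extending by this relation. Every path from level $s$ to level $r$ has $\ell(r)\le\ell(s)+N+m$.

Put $Q(r):=\delta\ell(r)-C(1/r)$. The two inequalities give
$$T-(\zeta-2\delta)N+Q(r)\le C(s)+\delta(\ell(s)+m)-\delta N.\tag{11}$$
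Let $\bar u_{i,p}(s)$ be the supremum of the left side over all paths starting at $(i,p,s)$. By (11), it is finite and tends to $-\infty$ as $s\to0$. The empty path gives $\bar u_{i,p}\ge Q$, so it tends to $+\infty$ as $s\to\infty$.

Prepending a flow to a path shows that $\bar u_{i,p}-F_{i,p}$ is nondecreasing. Prepending a switch or a transfer shows that
$$\bar u_{i,q}(\chi_{i,pq}(s))\le\bar u_{i,p}(s)+\zeta-2\delta,\qquad \bar u_{i+1,p}(\gamma_{i+1,p}(s))\le\bar u_{i,p}(s),\tag{12}$$
the latter for $s\le b$.

*Step 2 – Continuity.* Let $\bar u^k_{i,p}$ be the same supremum over paths with at most $k$ switches and transfers in total. Split a path at its first switch or transfer. This shows that $\bar u^k_{i,p}(s)-F_{i,p}(s)$ is the maximum of finitely many terms
$$\sup_{0<s'\le s}\,[h(s')-F_{i,p}(s')].$$
Here $h=Q$ or, if $k\ge1$,
$$h=\bar u^{k-1}_{i,q}\circ\chi_{i,pq}-(\zeta-2\delta)\qquad\text{or}\qquad h=\bar u^{k-1}_{i+1,p}\circ\gamma_{i+1,p}.$$
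The last choice occurs only if $i<m$ and $b>0$, and carries the extra restriction $s'\le b$.

A finite running supremum of a continuous function is continuous. By induction, every $\bar u^k_{i,p}$ is continuous. By (11) and $\bar u_{i,p}\ge Q$, on any compact set of levels we have $\bar u_{i,p}=\bar u^k_{i,p}$ for large $k$. Hence $\bar u_{i,p}$ is continuous.

*Step 3 – Smoothing.* Monotone interpolation on a sufficiently fine, locally finite grid gives a nondecreasing $C^1$ function $h_{i,p}$ within $\delta$ of $\bar u_{i,p}-F_{i,p}$ on $(0,\infty)$. Set
$$u_{i,p}:=F_{i,p}+h_{i,p}-(1+2\delta)\,i.$$
Then (10a) holds, and (12) yields (10b) and (10c). Since $u_{i,p}-\bar u_{i,p}$ is bounded, $u_{i,p}$ is onto $\mathbb R$. ∎

### 3.2. Lyapunov Function of the Hybrid System

We combine the blocks through a maximum of rescaled functions, as in Dashkovskiy et al. (2010). To keep differentiability, we use the regularized maximum (Demailly, 2012, Chapter I). For $\eta>0$ and a smooth probability density $\vartheta$ supported in $[0,1]$, let
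$$M(z):=\int_{[0,1]^m}\max_i(z_i+\eta\omega_i)\prod_k\vartheta(\omega_k)\,d\omega .$$
This function is smooth and nondecreasing in each variable, and $\max z\le M(z)\le\max z+\eta$. Adding a constant to all $z_i$ adds it to $M$, so $\sum_i\partial_iM=1$. Moreover, $M$ is locally independent of $z_i$ where $z_i<\max z-\eta$. We may therefore allow entries equal to $-\infty$.

**Theorem 1.** *Suppose that (2) satisfies (L1) and (L2), and let $b\in\{0,1,\infty\}$. If $\tau_a>\zeta_b$, then (P$_b$) holds.*

*More precisely, choose $\zeta_b<\zeta<c<\tau_a$ and $0<\eta<\min\{1/2,\,c-\zeta\}$, and take $u_{i,p}$ from Proposition 1. For every $N_0$ there are $C^1$ functions $\Gamma_i:\mathbb R\to\mathbb R$ with $\Gamma_i'\ge1$ such that*
$$W:=\exp M(z_1,\dots,z_m),\qquad z_i:=\Gamma_i\big(u_{i,p}(V_{i,p}(x_i))+c\tau\big),\tag{13}$$
*is an ISS Lyapunov function, where $z_i:=-\infty$ if $x_i=0$. For $b=1$, the $\Gamma_i$ do not depend on $N_0$. For $b=\infty$, they are the identity.*

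*Remark 2 (Comparison with (1)).* Zhang and Tanwani (2019) take $m=2$, with $d$ entering only the first block. After rescaling the Lyapunov functions of that block, they obtain $C^1$ functions $V_p=V_{1,p}+V_{2,p}$ with
$$\dot V_p\le-\psi(V_p)+\rho_0(|d|),\qquad V_q^+\le\chi(V_p)+\rho_0(|d|),\qquad \dot V_{2,p}\le-\psi(V_{2,p})+\gamma_0(V_{1,p}),$$
where $\psi,\chi,\rho_0,\gamma_0\in\mathcal K_\infty$. Let $\nu\in(0,1)$ be arbitrary.

First regard the cascade as one block. Then (L1) and (L2) hold with rate $(1-\nu)\psi$, jump gain $(1+\varepsilon)\chi$ and a large $\rho$. By (9), $\zeta_\infty=\zeta_0\le\zeta^*/(1-\nu)$. So Theorem 1 recovers the product form under (1).

Now keep the blocks apart. Setting $x_2=0$ shows that $V_{1,p}$ satisfies the first two inequalities. Setting $d=0$ gives $V_{2,q}^+\le\chi(V_{1,p}+V_{2,p})$. Hence (L1) and (L2) hold with large $\gamma$ and $\rho$, and with
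$$\alpha_1=\alpha_2=(1-\nu)\psi,\qquad\chi_1=(1+\varepsilon)\chi,\qquad\chi_2(s)=\chi(s+\nu\psi(s)).$$
Since $\int_s^{s+\nu\psi(s)}dr/\psi(r)\le\nu$, formula (9) gives $\zeta_0\le(\zeta^*+\nu)/(1-\nu)$. The coupling-free bound therefore covers every $\tau_a>\zeta^*$. Section 5 shows that it can be finite when no choice of Lyapunov functions makes $\zeta^*$ finite.

*Remark 3.* For stable modes and a common dwell-time, the condition of Ahmed et al. (2024) corresponds to (10b) with $m=1$ and $u_{1,p}=F_{1,p}$. The nondecreasing corrections $h_{i,p}$ are needed for optimality. With linear jump gains and unequal linear rates, for example, the uncorrected choice violates (10b) for every $\zeta$, whereas $\zeta_0$ is finite by Corollary 1 below.

*Proof of Theorem 1.* Let $I=[0,N_0]$ if $b=0$, and $I=[0,\infty)$ otherwise. Write $Z_i(s,p,\tau):=\Gamma_i(u_{i,p}(s)+c\tau)$ and $Z_i(0,p,\tau):=-\infty$.

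*Step 1 – Choice of $\Gamma_i$.* We arrange that
$$Z_{i+1}(\gamma_{i+1,p}(s),p,\tau)\le Z_i(s,p,\tau)-1\qquad(s\ge0,\ p\in\mathcal P,\ \tau\in I).\tag{14}$$
For $b=\infty$ and $\Gamma_i=\mathrm{id}$, this is (10c). Otherwise consider the nondecreasing function
$$H_i(y):=\sup\{u_{i+1,p}(\gamma_{i+1,p}(s))+c\tau:\ u_{i,p}(s)+c\tau\le y,\ s>0,\ \tau\in I,\ p\in\mathcal P\}.$$
It satisfies
$$H_i(y)\le cN_0+\max_p u_{i+1,p}\big(\gamma_{i+1,p}(u_{i,p}^{-1}(y))\big)\qquad\text{if }b=0,$$
$$H_i(y)\le y+\max_p\sup_{0<s\le u_{i,p}^{-1}(y)}\big[u_{i+1,p}(\gamma_{i+1,p}(s))-u_{i,p}(s)\big]\qquad\text{if }b=1.$$
In the second line, the bracket is continuous in $s$, and it is negative for $s\le1$ by (10c). So in both cases $H_i$ is finite and tends to $-\infty$ as $y\to-\infty$. Therefore
$$\hat H_i(y):=e^y+\int_0^1\!\!\int_0^1H_i(y+r+r')\,dr\,dr'$$
is an increasing $C^1$ diffeomorphism of $\mathbb R$ with $\hat H_i\ge H_i$.

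The diffeomorphisms $\Gamma^0_m:=\mathrm{id}$ and $\Gamma^0_i:=\Gamma^0_{i+1}\circ\hat H_i+1$ satisfy (14). Let $\Xi$ be a primitive of $\max\{1,\max_i((\Gamma_i^0)^{-1})'\}$, and put $\Gamma_i:=\Xi\circ\Gamma^0_i$. Then $\Gamma_i'\ge1$, and (14) persists because $\Xi'\ge1$.

*Step 2 – Bounds.* The function $W$ is $C^1$ where $x\ne0$ and nondecreasing in $\tau$. It satisfies $\max_ie^{z_i}\le W\le e^\eta\max_ie^{z_i}$. This gives the $\mathcal K_\infty$ bounds for $\tau\in[0,N_0]$, and continuity at $x=0$. Define
$$\hat\rho(r,\tau):=\exp\big(1+\max_{i,p}Z_i(\rho(r),p,\tau)\big).$$
It is of class $\mathcal K_\infty$ in $r$ and nondecreasing in $\tau$.

*Step 3 – Flows.* Let $x\neq0$ and $W\ge\hat\rho(|d|,\tau)$. Take an index $i$ with $\partial_iM(z)\ne0$, so that $z_i\ge\max z-\eta$. Then
$$z_i\ge z_{i-1}-1,\qquad z_i\ge M(z)-2\eta\ge Z_i(\rho(|d|),p,\tau).$$
By (14) and the strict monotonicity of $Z_i$, we get $V_{i,p}\ge w_{i,p}$. Now (L1), (10a) and $\Gamma_i'\ge1$ give $\dot z_i\le-a$, where $a:=1-c/\tau_a>0$. The $\partial_iM$ are nonnegative and sum to one, so $\dot W\le-aW$.

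*Step 4 – Jumps.* By (L2) and (10b),
$$u_{i,q}(V_{i,q}(x_i^+))+c(\tau-1)\le u_{i,p}(\max\{V_{i,p},w_{i,p}\})+c\tau-(c-\zeta).$$
Apply $\Gamma_i$, and use $\Gamma_i'\ge1$ and (14). This gives
$$z_i^+\le\max\{z_i,\ z_{i-1},\ \ln\hat\rho(|d|,\tau)\}-(c-\zeta).$$
Hence $W^+\le\lambda\max\{W,\hat\rho(|d|,\tau)\}$, with $\lambda:=e^{\eta-(c-\zeta)}<1$.

*Step 5 – Conclusion.* For $\tau\in[0,N_0]$ we obtain (6) with the gain $\hat\rho(\cdot,N_0)$. If $b=\infty$, then $W=e^{c\tau}U_p(x)$ with $U_p(x)=W(x,p,0)$.

If $b=1$, Steps 3 and 4 hold for all $\tau\ge0$. Take a solution with $d=0$ which satisfies (5), and use the timer $\tau=N_0+t/\tau_a-j$. Since $W$ is nondecreasing in $\tau$,
$$W(x(t,j),p(t,j),0)\le e^{-at}\,W(x(0,0),p(0,0),N_0).$$
This proves (P$_1$). ∎

### 3.3. Linear Case

Let $\alpha_{i,p}(s)=a_{i,p}s$ and $\chi_{i,pq}(s)=\mu_{i,pq}s$, and let the $\gamma_{i,p}$ be linear. Put $a_i:=\min_pa_{i,p}$. Let $\kappa_i$ be the largest mean of the weights $\ln\mu_{i,pq}$ over cycles of modes, or $0$ if that mean is negative. It can be computed by the algorithm of Karp (1978).

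**Corollary 1.** *For linear data, Theorem 1 holds with*
$$\zeta_0=\max_i\frac{\kappa_i}{a_i},\qquad\zeta_1=\max_{k\le i}\frac{\kappa_i}{a_k},\qquad\zeta_\infty=\max_{i,k}\frac{\kappa_i}{a_k}.$$

*Proof.* Suppose an $R$-path spends time $T_i$ and makes $N_i$ switches in block $i$. Put $\Delta_i:=\kappa_iN_i-a_iT_i$, and let $C$ denote constants depending only on $R$ and the data.

Decomposing the mode sequence into cycles shows that the logarithm of the level grows by at most $\Delta_i+C$ in block $i$. Transfers change it by bounded amounts. Hence $\sum_i\Delta_i\ge-C$, which gives the upper bounds on $\zeta_0$ and $\zeta_\infty$.

A $1$-admissible path enters every block at a bounded level, so $\sum_{i\ge k}\Delta_i\ge-C$ for all $k$. Let $\hat a_i:=\min_{k\le i}a_k$. Since $1/\hat a_i$ is nondecreasing, $\sum_i\Delta_i/\hat a_i$ is a nonnegative combination of these sums. Thus $\sum_iT_i\le\sum_i\kappa_iN_i/\hat a_i+C$, which is the upper bound on $\zeta_1$.

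For the lower bounds, make $N$ switches around an optimal cycle of block $i$, and flow for time $\kappa_iN/a_k$ in the slowest mode of block $k$. Do the flow first if $k\le i$, and last otherwise. Join the two parts by a bounded number of moves. Starting from level $1$, this is an $R$-path with $R$ independent of $N$. It is $0$-admissible if $k=i$. If $k<i$ and $\kappa_i>0$, it is $1$-admissible for large $N$. ∎

## 4. Optimality of the Bounds

### 4.1. A Worst-Case System

Given the data, consider the cascade with scalar blocks
$$\dot x_i=-\operatorname{sgn}(x_i)\,\alpha_{i,p}(|x_i|),\qquad x_i^+=\chi_{i,pq}\big(\max\{|x_i|,\gamma_{i,p}(|x_{i-1}|)\}\big).\tag{15}$$
It satisfies (L1) and (L2) with $V_{i,p}=|x_i|$. For $b\ne0$ we need one more assumption.

**(A1)** For all $i\ge2$ and $p\in\mathcal P$, there is $q\ne p$ such that $\chi_{i,qp}(\chi_{i,pq}(s))\ge s$ for all $s$.

This holds, for instance, if $\chi_{i,pq}(s)\ge s$ throughout.

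**Theorem 2.** *The system (15) has the following properties.*

1. *If $\tau_a<\zeta_0$, then for some $N_0$ a solution satisfying (3) does not converge to zero. In particular, (P$_0$) fails.*
2. *If (A1) holds and $\tau_a<\zeta_1$, then (P$_1$) fails.*
3. *If (A1) holds and $\tau_a<\zeta_\infty$, then (P$_\infty$) fails. In fact, let $c>0$, $N_0\ge1$, and let $U_p$ be any functions bounded above and below by $\mathcal K_\infty$ functions of $|x|$. Then $e^{c\tau}U_p(x)$ cannot be nonincreasing along all solutions of (15), (4) with $I=[0,N_0]$.*

The idea is to turn long paths into solutions. For the first item we need paths which can be repeated. A *loop* is a path with $N\ge1$ that returns to its initial position; it contains no transfer.

**Proposition 2.** *The number $\zeta_0$ is the supremum of $T/N$ over all loops, or $0$ if there is no loop.*

*Proof.* Call this supremum $\bar\zeta$. Repeating a loop gives $\zeta_0\ge\bar\zeta$.

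For the converse, assume $\bar\zeta<\infty$, and let $\underline\chi$ be the minimum of the identity and all $\chi_{i,pq}$. Consider a path without transfers from level $s$ to level $r$, with $\underline\chi(r)\ge s$. At most one further switch and a flow return it to its initial position. Therefore
$$T\le\bar\zeta(N+1).\tag{16}$$

Now take an $R$-path without transfers, and let $K:=[\underline\chi(1/R),\underline\chi^{-1}(R)]$. Remove the initial part which ends at the last point of level at least $\max K$, if there is one. From the rest, remove the final part which begins at the first point of level at most $\min K$, if there is one. Both parts satisfy (16), and all remaining flows lie in $K$.

Given $\epsilon>0$, choose a finite grid $G\subset K$ such that every flow in $K$ with no grid level in its interior lasts at most $\epsilon$. Whenever the remaining path visits a position with level in $G$ twice, delete the loop in between. Each deleted loop has $T\le\bar\zeta N$. If $N'$ switches are left in the end, the flows left consist of at most $N'+1+|\mathcal P||G|$ pieces, each of duration at most $\epsilon$.

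Altogether $T\le(\bar\zeta+\epsilon)N+C$, with $C$ independent of the $R$-path. Hence $\zeta_0\le\bar\zeta$. ∎

*Proof of Theorem 2.* *Step 1 – Realizing a path.* Given a path from $(i,p,s)$, start (15) in mode $p$ with $x_i=s$ and all other components zero. Copy the flow durations and switches of the path. Replace each transfer by two immediate switches $p\to q\to p$, with $q$ given by (A1) for the receiving block.

By monotonicity, the component of the current block always remains at least the level of the path. The solution flows for time $T$ and makes at most $N+2m$ switches. Assumption (A1) is used only for transfers.

*Step 2 – Item 1.* By Proposition 2, there is a loop with $T>\tau_aN$. Its periodic repetition satisfies (3) with $N_0=2N$. The realizing solution does not converge to zero.

*Step 3 – Item 3.* Suppose $e^{c\tau}U_p$ is nonincreasing. Consider short flows from $\tau=0$ with $\dot\tau=1/\tau_a$, and jumps from $\tau=1$. Concatenating the resulting inequalities gives
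$$U_{p(t,j)}(x(t,j))\le e^{c(j-t/\tau_a)}\,U_{p(0,0)}(x(0,0))\tag{17}$$
under arbitrary switching. Let $\underline\alpha,\overline\alpha$ be the bounds on $U_p$. Applied to the realization of an $R$-path, (17) yields
$$\underline\alpha(1/R)\le e^{c(N+2m-T/\tau_a)}\,\overline\alpha(R).$$
So $T-\tau_aN$ is bounded above on the $R$-paths, and $\tau_a\ge\zeta_\infty$.

*Step 4 – Item 2.* Since (3) implies (5), item 1 allows us to assume $\tau_a\ge\zeta_0$. Choose $\zeta\in(\tau_a,\zeta_1)$, and call $T-\zeta N$ the *value* of a path. For some $R$, there are $1$-admissible $R$-paths of arbitrarily large value. Enlarge $R$ so that $R>1$ and $R\ge\gamma_{i,p}(1)$ for all $i,p$. Each block is then entered at a level at most $R$.

In each block where the level reaches $R$, discard the segment between the first and last points of level at least $R$. Discard also the next move if it is a switch. The segment is a $\Lambda(R)$-path without transfers. Its value is therefore bounded above, because $\zeta>\zeta_0$.

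At most $m+1$ pieces remain. Their levels are at most $\Lambda(R)$, and each nonempty piece ends at a level at least $1/R$. Hence there are such pieces of arbitrarily large value.

Cut such a piece at a point where its running value is minimal, and keep the final part. Its value has not decreased, so its duration is arbitrarily large. Every initial segment of it has $T\ge\zeta N$. The realizing solution thus satisfies (5) with $N_0=2m$. It starts with $|x|\le\Lambda(R)$ and has $|x|\ge1/R$ at an arbitrarily late time. This contradicts (P$_1$). ∎

### 4.2. Explicit Dependence on the Coupling

Let $m=2$, and let the data $\alpha_i,\chi_i,\gamma$ be mode-independent, with $\chi_i(s)>s$ for $s>0$. Writing $\chi_i^k$ for the $k$-th iterate, define
$$\theta_-:=\limsup_{k\to\infty}\frac1k\int_{\gamma^{-1}(\chi_2^{-k}(1))}^1\frac{dr}{\alpha_1(r)},\qquad \theta_+:=\limsup_{k\to\infty}\frac1k\int_1^{\gamma(\chi_1^k(1))}\frac{dr}{\alpha_2(r)}.$$
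The first integral is the time the driving block needs to decay before a burst of $k$ switches becomes harmless to the driven block. The second is the time the driven block needs to recover from a burst acting on the driving block.

**Theorem 3.** *In this setting, suppose that $D_1(s)$ has a limit as $s\to\infty$ and $D_2(s)$ has a limit as $s\to0$. Then $\zeta_0$ is given by (9), and*
$$\zeta_1=\max\{\zeta_0,\theta_-\},\qquad\zeta_\infty=\max\{\zeta_0,\theta_-,\theta_+\}.\tag{18}$$
*Without the two limits, each left side of (18) lies between the right side and twice the right side.*

*Remark 4.* For $\alpha_i(s)=a_is$ and $\chi_i(s)=\mu_is$ with $\mu_i>1$, and any $\gamma\in\mathcal K_\infty$,
$$\theta_-=\frac{\ln\mu_2}{a_1}\limsup_{s\to0}\frac{\ln s}{\ln\gamma(s)},\qquad\theta_+=\frac{\ln\mu_1}{a_2}\limsup_{s\to\infty}\frac{\ln\gamma(s)}{\ln s}.$$
Take $a_i=\ln\mu_i=1$ and $\gamma(s)=\max\{s^{1/k},s^l\}$ with $1\le k\le l$. Then $(\zeta_0,\zeta_1,\zeta_\infty)=(1,k,l)$, so both gaps can be arbitrarily large.

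*Proof of Theorem 3.* Fix $b\in\{1,\infty\}$, and let $\bar\zeta$ be the corresponding right side of (18).

*Step 1 – Lower bounds.* Start at level $1$ in block 1, flow to $\gamma^{-1}(\chi_2^{-k}(1))$, transfer, and switch $k$ times. For large $k$ this is a $1$-admissible $1$-path, so $\zeta_1\ge\theta_-$. Alternatively, switch $k$ times, transfer, and flow back to level $1$. This gives $\zeta_\infty\ge\theta_+$. Hence $\zeta_b\ge\bar\zeta$, and we may assume $\bar\zeta<\infty$.

*Step 2 – Paths within one block.* By (8), a path within block $i$ from level $r$ to level $r'$ satisfies
$$T\le F_i(r)-F_i(r')+\bar\zeta N.\tag{19}$$
We refine this for paths that climb. Let $c_n:=\chi_i^n(1)$ for $n\in\mathbb Z$, and let $\omega_{i,n}$ be the oscillation of $D_i$ on $(c_{n-1},c_n]$. These intervals partition $(0,\infty)$.

Suppose $r\le c_l$ and $r'>c_{k-1}$, with $k\ge l$. For each $n=l,\dots,k-1$, the path crosses $c_n$ upward by a switch starting in $(c_{n-1},c_n]$. That switch contributes at most $D_i(c_n)+\omega_{i,n}$ to (8). Since $\sum_{n=l}^{k-1}D_i(c_n)=F_i(c_k)-F_i(c_l)$, we obtain
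$$N\ge k-l,\qquad T\le\bar\zeta\,(N-k+l+1)+\sum_{n=l}^{k-1}\omega_{i,n}.\tag{20}$$
The two limits imply $\omega_{1,n}\to0$ and $\omega_{2,-n}\to0$ as $n\to\infty$.

*Step 3 – Upper bounds.* Fix $R$ and $\epsilon>0$. Choose $l\ge1$ with $\chi_1^l(1)\ge R$ and $\chi_2^{-l}(1)\le1/R$. Paths without a transfer are covered by (19). Consider a $b$-admissible $R$-path with a transfer from level $s$, and let $T_i,N_i$ refer to block $i$. The constants $C$ below do not depend on the path.

*Case (a): $s\in(\chi_1^{k-1}(1),\chi_1^k(1)]$ with $k\ge l$.* This requires $b=\infty$. We use (20) in block 1. In block 2 we use (19) and the definition of $\theta_+$. Then
$$T_1\le\bar\zeta(N_1-k)+\epsilon k+C,\qquad T_2\le(\bar\zeta+\epsilon)k+\bar\zeta N_2+C.$$

*Case (b): $\gamma(s)\in(\chi_2^{-k-1}(1),\chi_2^{-k}(1)]$ with $k\ge l$.* In block 1 we use (19) and the definition of $\theta_-$. In block 2 we use (20), with $(-k,-l)$ in place of $(l,k)$. Then
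$$T_1\le(\bar\zeta+\epsilon)k+\bar\zeta N_1+C,\qquad T_2\le\bar\zeta(N_2-k)+\epsilon k+C.$$

In both cases $k\le N+l$, so $T\le(\bar\zeta+2\epsilon)N+C$. If neither case applies, $s$ lies in a fixed compact subset of $(0,\infty)$, and (19) gives $T\le\bar\zeta N+C$. Hence $\zeta_b\le\bar\zeta$.

Without the limits, we still have $\omega_{i,n}\le\bar\zeta$. The same computation then gives $\zeta_b\le2\bar\zeta$. ∎

## 5. Example

Consider a polynomial cascade with three modes and no resets. The driving block is $\dot v=-v^3+d$ in every mode. The driven block has state $y\in\mathbb R^2$, and its dynamics in modes 1, 2 and 3 are
$$\dot y=\begin{bmatrix}-\frac12&-1\\4&-\frac12\end{bmatrix}y,\qquad \dot y=\begin{bmatrix}-\frac12&-4\\1&-\frac12\end{bmatrix}y,\qquad \dot y=-y+\begin{bmatrix}v\\0\end{bmatrix}.$$
The first two modes form the classical pair of stable foci which fast switching destabilizes (Liberzon, 2003).

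Take
$$V_{1,p}=v^2,\qquad V_{2,1}=V_{2,3}=4y_1^2+y_2^2,\qquad V_{2,2}=y_1^2+4y_2^2.$$
In modes 1 and 2 we have $\dot V_{2,p}=-V_{2,p}$. In mode 3 we have $\dot V_{2,3}\le-2V_{2,3}+4|v|\sqrt{V_{2,3}}$. Thus (L1) and (L2) hold with
$$\alpha_1(s)=s^2,\quad\chi_1(s)=s,\quad\alpha_2(s)=s,\quad\chi_2(s)=4s,\quad\gamma(s)=16s,\quad\rho(s)=(2s)^{2/3}.$$
By (9) and Theorem 1, the cascade has an ISS Lyapunov function for every $\tau_a>\ln4$ and every $N_0$.

Now let $d=0$, $v(0)=1$ and $y(0)=0$, so that $v(t)=(1+2t)^{-1/2}$. Running the modes $1,2,1,2$ for time $\pi/4$ each maps $(r,0)$ to $(16e^{-\pi/2}r,0)$, and $16e^{-\pi/2}>3$. For each $k\ge1$, run this sequence $k$ times starting at $t_k=4^k$, and use mode 3 at all other times.

While mode 3 is active, $y_1\ge0$ and $y_2=0$. This mode is active on $[t_k-1,t_k)$, so $y_1(t_k)\ge(1-e^{-1})v(t_k)$. Hence
$$y_1(t_k+k\pi)\ge(1-e^{-1})\,3^k\,(1+2\cdot4^k)^{-1/2}\to\infty.$$

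This signal makes only $O(\log^2t)$ switches up to time $t$. It therefore satisfies (5) for every $\tau_a$, with a suitable $N_0$, and (P$_1$) fails for every $\tau_a$. The solution also contradicts (17), whose derivation applies to any system (2) with $d=0$. So there is no Lyapunov function of product form for any $\tau_a$ and $N_0$.

Consequently, Theorem 1 of Zhang and Tanwani (2019) does not apply to this system, whatever Lyapunov functions are chosen. The example also shows that uniform asymptotic stability for every chatter bound does not imply the switching-dependent estimate of Della Rossa and Tanwani (2025), even with a larger dwell-time.

## 6. Conclusion

The Lyapunov data of a cascade switched system determine three dwell-time bounds. The bound for ISS is independent of the coupling and optimal. The bounds for one-sided switching constraints and for the product form depend on the coupling, and they are optimal under (A1). Optimality refers to the class of systems satisfying (L1) and (L2) with the given data. A particular system, or a finer description by dissipation inequalities, may allow smaller bounds. We have not decided the boundary cases $\tau_a=\zeta_b$, nor whether (A1) can be dropped.
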